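\documentclass{article}
\usepackage{times,fullpage,amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\hi}{\overline{\lambda}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Sparsity limits of weighted low-rank approximation\\ with binary and non-binary weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Liang and Risteski showed that a $\mu$-incoherent rank-$k$ matrix can be recovered from deterministic weights that have a spectral gap and are non-degenerate on its singular vectors. Their condition on the gap forces $\Omega(\mu^3k^4)$ nonzero weights per row, although there are only about $2k$ unknowns per row. We study how far this number can be lowered, and find that the answer depends on whether the weights are binary.

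For binary weights on a good expander, the answer is $\Theta(\mu k^2)$. Take \emph{any} regular pattern with fewer than $c\mu k^2$ entries per row whose normalized second singular value is below $k^{-1/2}$ by a polylogarithmic factor. We construct two matrices that agree on the pattern and are far apart. Both satisfy the assumptions on the ground truth, with condition number and non-degeneracy constants arbitrarily close to one. We also prove a matching upper bound.

For non-binary weights, $4k$ entries per row are enough. We construct weights with two nonzero values and a spectral gap of optimal order, for which a polynomial time algorithm recovers every non-degenerate ground truth under arbitrary noise. The two values differ by a factor of order $\sqrt k$. Our lower bound shows that, at nearly linear sparsity, this factor is optimal up to logarithms.
\end{abstract}

\section{Introduction}

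In weighted low-rank approximation, one is given a noisy observation $M=M^*+N$ of an $n\times n$ matrix $M^*$ of rank $k$, and fits it under a loss that gives entry $(i,j)$ the weight $W_{ij}\ge0$. Entries of weight zero need not be measured. So the number of nonzero weights is the sample complexity, and it also governs the cost of the usual algorithms. Binary weights give the matrix completion problem.

Li, Liang and Risteski~\cite{llr} identified three deterministic assumptions under which recovery is possible. The ground truth is $\mu$-incoherent. The weight matrix is within spectral distance $\gamma n$ of the all-one matrix. Finally, the singular vectors remain well conditioned when reweighted by any one row or column of $W$. With the other parameters constant, they proved that alternating minimization has error $O(k)\|W\odot N\|_2$ if $\gamma=O(\mu^{-3/2}k^{-2})$. A sparse matrix with $d$ nonzeros per row has $\gamma=\Omega(d^{-1/2})$, so their theorem needs $d=\Omega(\mu^3k^4)$.

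Counting parameters only gives $d=\Omega(k)$. The standard obstruction to matrix completion, a row whose observations miss a direction, is exactly what the third assumption excludes. One could therefore hope that a better algorithm, or a well chosen expander, brings $d$ close to $k$.

In this paper we show that this is false for binary weights and true for general weights.
\begin{itemize}
\item If the nonzero weights have comparable sizes and $\gamma\le k^{-1/2}/\log^4d$, then $d=\Omega(\mu k^2)$ is necessary for any algorithm, even without noise. The bound holds for each such weight matrix individually, so no further condition on the expander can remove it.
\item If the nonzero weights may differ by a factor of order $\sqrt k$, then $d=4k$ and $\gamma=O(k^{-1/2})$ are achievable together, in polynomial time and with error $O(\sqrt k)\|W\odot N\|_2$.
\end{itemize}
Non-binary weights were introduced to handle uneven noise. Under the assumptions of~\cite{llr}, they also save a factor of $k$ in the number of observations.

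\paragraph{Further results}
Our lower bound is a tradeoff between the sparsity and the ratio of the largest to the smallest nonzero weight. The construction above shows that it is tight, up to logarithms, at the sparse end. At the binary end it is tight up to a constant, in both $\mu$ and $k$: a union of $O(\mu k^2)$ random matchings stably determines all admissible ground truths at once.

\section{Related work}

The closest work is~\cite{llr}, whose model we use. Song, Ye, Yin and Zhang~\cite{song} gave a faster version of its algorithm. They also report that the guarantee for random initialization fails, so we compare only with SVD initialization.

The assumptions of~\cite{llr} generalize those of Bhojanapalli and Jain~\cite{bj}, who stated exact recovery on near-Ramanujan graphs of degree $O(\mu^2k^2)$. Their non-degeneracy condition is stronger, since it concerns all sets of $d$ rows. Burnwal and Vidyasagar~\cite{bv} pointed out a gap in that proof. Approximate recovery from deterministic patterns is studied in~\cite{hss,foucart}, and unique completion of generic matrices in~\cite{pbn}.

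When the ground truth is fixed before the entries are sampled, $\Theta(\mu k\log n)$ random entries per row are necessary~\cite{ct} and sufficient~\cite{hariri1,yan}. For a deterministic pattern under incoherence alone, a constant fraction of all entries is necessary~\cite{bj,hariri2}. These lower bounds do not impose non-degeneracy. We know of no published lower bound that does so, is superlinear in $k$, and applies to every expander.

Our two upper bounds use known ideas. Completion from overlapping fully observed blocks appears in~\cite{jacobs,by}, and our way of merging local subspaces is the alignment method of~\cite{jacobs,zz}. What we add is a choice of weights for which the assumptions of~\cite{llr} force the blocks to be well conditioned, together with an error bound independent of $n$. The analysis of random matchings follows the discretization and dyadic decomposition arguments of~\cite{fks,bl}.

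\section{Problem definition and assumptions}

We write $\|\cdot\|_2$, or just $\|\cdot\|$, for the spectral and Euclidean norms, and $\|\cdot\|_\infty$ for the largest absolute entry. The $i$-th row, $j$-th column and pseudoinverse of $A$ are $A^i$, $A_j$ and $A^+$. The Hadamard product is $\odot$, the all-one matrix is $E$, and $\|A\|_W^2=\sum_{ij}W_{ij}A_{ij}^2$.

Let $M^*=U\Sigma V^\top$ have rank $k$, smallest nonzero singular value $\sigma$, and condition number $\kappa$. The assumptions of~\cite{llr} are the following.
\begin{itemize}
\item[\textbf{(A1)}] \emph{Incoherence}: $\|U^i\|^2,\|V^j\|^2\le\mu k/n$ for all $i,j$.
\item[\textbf{(A2)}] \emph{Spectral gap}: $\|W-E\|_2\le\gamma n$.
\item[\textbf{(A3)}] \emph{Non-degeneracy}: for some $0<\lo\le1\le\hi$ and all $i,j$,
\[
\lo I\preceq V^\top\mathrm{diag}(W^i)V\preceq\hi I,\qquad
\lo I\preceq U^\top\mathrm{diag}(W_j)U\preceq\hi I .
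\]
\end{itemize}
As in~\cite{song}, we pair $U$ with the columns of $W$, since these are the matrices inverted by alternating minimization. Let $\cC_W(\mu,k,\lo,\hi)$ be the set of rank-$k$ matrices satisfying (A1) and (A3). Membership depends only on the row and column spaces, and the set grows with $\mu$.

We call $W$ \emph{$(d,L)$-regular} if all its row and column sums equal $n$, the largest number of nonzeros in a row or column is $d$, and any two nonzero entries differ by a factor of at most $L$. The case $L=1$ consists of the adjacency matrices of $d$-regular bipartite graphs, scaled by $n/d$. We call these weights \emph{binary}.

\section{Algorithm and results}

We begin with the lower bound.

\begin{thm}[Main, lower bound]\label{thm:lower}
For every $\epsilon\in(0,1/2]$ there is $c>0$ such that the following holds. Let $\mu\ge2$, $d\ge3$ and $n\ge d^2$. Let $W$ be any $(d,L)$-regular matrix satisfying (A2), with
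\[
\|W\|_\infty\le\frac{cn}{\mu k\log d},\qquad
d\le c\,\mu k\,\min\left\{k,\ \frac{1}{L^2\gamma^2\log^8d}\right\}.
\]
Then there are $M_+,M_-\in\cC_W(\mu,k,1-\epsilon,1+\epsilon)$, with all nonzero singular values in $[1-\epsilon,1+\epsilon]$, such that
\[
W\odot M_+=W\odot M_-\qquad\text{and}\qquad\|M_+-M_-\|_2\ge\epsilon/3 .
\]
\end{thm}

Two special cases are easier to read. Say that $W$ \emph{identifies} a set of matrices if $Z\mapsto W\odot Z$ is injective on it.

\begin{cor}\label{cor:lower}
Fix $\epsilon\in(0,1/2]$. Let $\mu\ge2$, $d\ge3$ and $n\ge d^2$. Suppose $W$ is $(d,L)$-regular, satisfies (A2), and identifies $\cC_W(\mu,k,1-\epsilon,1+\epsilon)$. Let $C$ be a sufficiently large constant.
\begin{enumerate}
\item[(a)] If $L$ is a constant, $k\ge C\log d$ and $\gamma\le1/(\sqrt k\log^4d)$, then $d=\Omega(\mu k^2)$.
\item[(b)] If $\gamma=O(1/\sqrt d)$, $\|W\|_\infty=O(n/d)$ and $C\mu k\log d\le d\le\mu k^2/C$, then $L=\Omega(\sqrt{\mu k}/\log^4d)$.
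\end{enumerate}
\end{cor}

\paragraph{Remarks}
The observation $M=M_+$ is consistent with both ground truths, and in both cases $W\odot N=0$. So every algorithm has error at least $\epsilon/6$ on an instance with zero weighted noise. No guarantee of the form proved in~\cite{llr} can then hold, whatever factor multiplies $\|W\odot N\|_2$. The pair is chosen after $W$, as a deterministic guarantee must allow.

\medskip
Next we show that a large ratio $L$ does remove the obstruction. Our weights have two levels. The heavy entries form a $t$-regular Ramanujan graph $H$. The rows and columns are split into blocks $R_1,\dots,R_m$ and $C_1,\dots,C_m$, each of which is a neighborhood in $H$. The light entries fill the rectangles $R_a\times C_b$, where $(a,b)$ runs over the edges of a $3$-regular bipartite expander $Q$. Algorithm~\ref{alg:align} reads these rectangles.

\begin{algorithm}[t]
\caption{Block alignment}\label{alg:align}
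\begin{algorithmic}[1]
\STATE For each edge $(a,b)$ of $Q$, let $\hat B_{ab}=m\,M_{R_a,C_b}$, and let $\bar B_{ab}$ be a best rank-$k$ approximation of it.
\STATE For each $b$, stack the three matrices $\hat B_{ab}$ with $a\sim b$. Let $\hat\Pi_b$ project onto the top $k$ left singular vectors of the stack.
\STATE Let $\hat U$ hold the bottom $k$ eigenvectors of the quadratic form $z\mapsto\sum_b\|(I-\hat\Pi_b)z_{[b]}\|^2$, where $z_{[b]}$ is the restriction of $z\in\R^n$ to the three blocks $R_a$ with $a\sim b$. Compute $\hat V$ in the same way from $M^\top$.
\STATE Let $K$ be the $n\times n$ matrix with block $(C_b,R_a)$ equal to $\bar B_{ab}^+/3$ for each edge $(a,b)$, and zeros elsewhere.
\STATE Output $\tilde M=\hat U(\hat V^\top K\hat U)^{-1}\hat V^\top$. If this is undefined or has norm above $8\max\|\hat B_{ab}\|/\lo$, output $0$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Main, two-level weights]\label{thm:two}
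Fix $\lo,\hi$. Let $t\ge\max\{k,16\hi^2/\lo^2\}$ be an integer, and let $n=mt$, where $m\ge6t^2$ is a multiple of $3$. There is a $(4t,3\sqrt t)$-regular matrix $W$ with two nonzero values and $\|W\|_\infty\le n/t$ that satisfies (A2) with $\gamma=3/\sqrt t$ and has the following property. For every rank-$k$ matrix $M^*$ satisfying (A3) and every $N$, Algorithm~\ref{alg:align} runs in polynomial time and
\[
\|\tilde M-M^*\|_2\le O(\kappa\sqrt t)\,\|W\odot N\|_2 .
\]
The factor $\kappa$ can be dropped if $\|W\odot N\|_2\le c\sigma/\sqrt t$. The constants depend only on $\lo,\hi$.
\end{thm}

\paragraph{Remarks}
With $t=k$ there are $4kn$ nonzero weights, about twice the number of parameters. Incoherence is not needed. With $t=\Theta(\mu k\log(\mu k))$, Corollary~\ref{cor:lower}(b) shows that the ratio $3\sqrt t$ is optimal up to logarithms.

The gain does not come from shrinking the set of ground truths. Every matrix that satisfies (A3) for the binary weights on $H$ also satisfies it for $W$, with the same constants. Thus $W$ separates the very pairs that Theorem~\ref{thm:lower} produces for $H$. The two levels have different roles. The heavy entries supply the gap and, through (A3), the conditioning of the blocks. The light entries determine the matrix. Raising them to the heavy level would make $\gamma$ a constant.

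\medskip
Finally, Corollary~\ref{cor:lower}(a) has the right order in both $\mu$ and $k$.

\begin{thm}[Matching upper bound]\label{thm:random}
Let $W$ be $n/d$ times a sum of $d$ independent uniformly random permutation matrices, where $d\ge C\hi\lo^{-2}\mu k(k+\log d)$ for a large absolute constant $C$. With probability at least $1-1/n$, (A2) holds with $\gamma=O(\sqrt{\log d/d})$, and so does the following. For all $M^*,\tilde M\in\cC_W(\mu,k,\lo,\hi)$ and all $M=M^*+N$ with $\|\tilde M-M\|_W\le\|M^*-M\|_W$,
\[
\|\tilde M-M^*\|_F\le\frac{6\sqrt k}{\lo}\,\|W\odot N\|_2 .
\]
In particular, $W$ identifies $\cC_W(\mu,k,\lo,\hi)$.
\end{thm}

\paragraph{Remarks}
For fixed $d$ and $n\to\infty$, the permutations are disjoint with probability tending to $e^{-d(d-1)/2}$~\cite{ek}. So binary weights with these properties exist for all large $n$. The theorem concerns constrained least squares, and we do not claim an efficient algorithm for it.

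\subsection{Comparison with prior work}

Table~\ref{tab} expresses each result by the number of nonzero weights per row. Every line except the first concerns one weight matrix that must work for all admissible ground truths.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l|l}
\hline
 & weights & nonzeros per row & conclusion\\ \hline\hline
\cite{ct,hariri1,yan} & binary, drawn after $M^*$ & $\Theta(\mu k\log n)$ & exact recovery\\
\cite{bj} (see \cite{bv}) & binary expander & $O(\mu^2k^2)$ & exact recovery\\
\cite{llr} & real expander & $O(\mu^3k^4)$ & $O(k)\|W\odot N\|_2$, efficient\\ \hline
Corollary~\ref{cor:lower}(a) & every binary expander & $\le c\mu k^2$ & impossible\\
Theorem~\ref{thm:random} & a binary expander & $O(\mu k^2)$ & $O(\sqrt k)\|W\odot N\|_2$\\
Theorem~\ref{thm:two} & a two-level expander & $4k$ & $O(\sqrt k)\|W\odot N\|_2$, efficient\\ \hline
\end{tabular}
\caption{Here $\kappa,\lo,\hi$ are constants and $k\ge C\log d$. The lower bound assumes $\gamma\le k^{-1/2}/\log^4d$.}\label{tab}
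\end{table}

\section{Proof sketch}

We describe the ideas here, and give the full proofs in the appendix.

\subsection{Lower bound}

Incoherence allows one left singular vector to live on a set $S$ containing about a $1/(\mu k)$ fraction of the rows. If $d\le c\mu k^2$, each column $j$ has only $O(ck)$ observed entries in $S$. Give each $r\in S$ a nearly unit vector $x_r\in\R^{k-1}$, and give each column a sign $y_j$. There are then enough dimensions to find $q_j\in\R^{k-1}$ with
\[
\ip{x_r}{q_j}=y_j\qquad\text{whenever $r\in S$ and $W_{rj}>0$.}
\]
The matrix $(y_j-\ip{x_r}{q_j})_{r\in S,\,j}$ vanishes on the pattern but has large norm. It will be proportional to $M_+-M_-$, and the $q_j$ will give $k-1$ of the right singular directions. The work lies in proving (A3): the $q_j$ must be nearly isotropic in the neighborhood of \emph{every} row. An arbitrary expander can have many short cycles, and this raises two issues.

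\paragraph{The first issue}
If two rows $r,r'\in S$ have the same neighborhood, then all $q_j$ in it are orthogonal to $x_r-x_{r'}$, and (A3) fails. The spectral gap implies that a row overlaps heavily with at most about $L^2\gamma^2d$ others. When this is well below $\mu k$, we can choose $S$ without such pairs. The light blocks in Theorem~\ref{thm:two} defeat exactly this step.

\paragraph{The second issue}
The shortest solution $h_j$ of the equations $\ip{x_r}{h_j}=1$ can have squared norm of order $k$. Nearby columns share many equations, so these long vectors are dependent and might line up. To rule this out, we take the $x_r$ Gaussian and fix a test direction $a$. The quantity $\ip{h_j}{a}$ is dominated by a linear form in the variables $\ip{x_r}{a}$ whose coefficients are independent of them. This gives an inequality for $\sum_jW_{ij}\ip{h_j}{a}^2$ with the same quantity on both sides. It can be solved when $a$ is supported on a small constant fraction of the coordinates, which is enough.

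\subsection{Upper bounds}

In a covering of the complete bipartite graph $K_{t,t}$, the neighborhoods of one fiber partition the opposite side. This gives the blocks in Theorem~\ref{thm:two}, and (A3) makes each block well conditioned. Each light rectangle then reveals the singular subspaces locally, and the expansion of $Q$ merges them stably.

For Theorem~\ref{thm:random}, we split the difference of two admissible matrices into two orthogonal parts. One lies in the column space of the first matrix, and the other in the row space of the second. Assumption (A3) bounds the weighted norm of each part from below. A uniform mixing inequality shows that their weighted inner product is small.

\section{Conclusion}

Under the assumptions of~\cite{llr}, binary weights on a good expander need $\Theta(\mu k^2)$ entries per row, while weights with two levels need only $\Theta(k)$. We have not determined the exact tradeoff for intermediate ratios $L$, or for binary weights with $\gamma\gg k^{-1/2}$. It also remains to attain Theorem~\ref{thm:random} in polynomial time.

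\appendix

\section{Preliminaries}

Throughout, $P=W/n$ and $J=E/n$. Both are doubly stochastic. We use the following known facts, in which $u>0$ is arbitrary.

\begin{itemize}
\item[(F1)] \emph{Gaussian matrices}~\cite{ds,hmt}. Let $G$ be a $p\times q$ standard Gaussian matrix and let $B$ be fixed. With probability at least $1-e^{-u}$, we have $\|BG\|\le\|B\|_F+\|B\|(\sqrt q+\sqrt{2u})$. If $p\le q$, then with probability at least $1-2e^{-u}$ all singular values of $G$ are within $\sqrt p+\sqrt{2u}$ of $\sqrt q$.
\item[(F2)] \emph{Matrix Bernstein}~\cite{tropp}. Let $Z$ be a sum of independent positive semidefinite $q\times q$ matrices of norm at most $R$, with $\|\E Z\|\le\nu$. With probability at least $1-2qe^{-u}$, we have $\|Z-\E Z\|=O(\sqrt{\nu Ru}+Ru)$, and hence $\|Z\|=O(\nu+Ru)$.
\item[(F3)] \emph{Freedman's inequality}~\cite{freedman}. A martingale started at $0$, with increments bounded by $R$ and total conditional variance at most $v$, ends at $O(\sqrt{vu}+Ru)$ in absolute value with probability at least $1-2e^{-u}$.
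\item[(F4)] \emph{A case of the local lemma}~\cite{as}. Place independent variables at the vertices of a graph of maximum degree $d\ge3$. Give each vertex an event of probability at least $1-d^{-20}$, determined by the variables within distance $3$. Then all the events hold together with positive probability.
\item[(F5)] \emph{Permanents}~\cite{cll}. For a nonnegative $n\times n$ matrix $F$ and a uniform permutation $\pi$, we have $\E\prod_iF_{i,\pi(i)}\le\prod_i(\frac1n\sum_jF_{ij}^2)^{1/2}$.
\item[(F6)] \emph{Ramanujan coverings}~\cite{hps}, extending~\cite{mss}. For all $t\ge3$ and $m\ge1$, there is an $m$-fold covering of $K_{t,t}$ whose biadjacency matrix has second singular value at most $2\sqrt{t-1}$.
\end{itemize}

\section{Proofs for the lower bound}

We first choose the rows $S$, then the vectors $x_r$, and finally the two matrices.

Fix $\delta>0$ small in terms of $\epsilon$, and then $c$ small in terms of $\delta$. In the proof of Theorem~\ref{thm:lower}, the constants in $O(\cdot)$ are absolute. Put
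\[
\ell=\log d,\qquad m=k-1,\qquad\rho=\frac2{\mu k}\le\frac1k,\qquad w=\|P\|_\infty\ge\frac1d .
\]
The hypotheses give
\begin{equation}\label{eq:par}
w\ell\le c\rho,\qquad\rho d\le2ck,\qquad\rho L^2\gamma^2d\le\frac{2c}{\ell^8},\qquad\ell\le c\rho d\le2c^2k .
\end{equation}
In particular $k$ is large, $kw\ell\le c$, and $k\le d$. We say that an event is \emph{likely} if it fails with probability at most $d^{-20}$. Unless stated otherwise, we apply (F1)--(F3) with $u=30\ell$. This leaves room for all the union bounds taken at a single vertex.

Let $A$ be the $0/1$ support matrix of $W$, and let $\partial i$ and $\partial j$ denote neighborhoods in the support graph. Since $1/d\le\|P^i\|^2=\|(P-J)^i\|^2+1/n\le\gamma^2+1/n$, we have $1/d\le2\gamma^2$. So the restriction of $P$ to any set $T$ of at most $d$ columns has norm at most $\gamma+\sqrt{d/n}\le3\gamma$. As $0\le wA\le LP$ entrywise, the restriction $A_T$ satisfies
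\begin{equation}\label{eq:local}
w\|A_T\|\le3L\gamma .
\end{equation}

\subsection{Choosing the rows}

Let $\alpha=\delta^2/\ell^2$ and $\beta=\delta^2\alpha^2$. Distinct rows $r,r'$ are \emph{twins} if $w|\partial r\cap\partial r'|\ge\beta$. A row $r$ is \emph{heavy for row $i$} if $\sum_jP_{ij}A_{rj}\ge\alpha$, and \emph{light for $i$} otherwise.

\begin{lem}[Row set]\label{lem:rows}
There is a set $S$ of rows, no two of which are twins, with the following properties.
\begin{enumerate}
\item[(a)] For each column $j$, the set $S_j=S\cap\partial j$ has size at most $\delta^2m$, and $|\sum_{r\in S}P_{rj}-\rho|\le\delta\rho$.
\item[(b)] For each row $i$, let $B$ have entries $B_{jr}=\sqrt{P_{ij}}A_{rj}$, where $j\in\partial i$ and $r\in S$ is light for $i$. Then $\|B\|^2=O(\delta^2/\ell)$.
\end{enumerate}
\end{lem}

\begin{proof}
Applying \eqref{eq:local} to the all-one vector on $\partial r$ gives $\sum_{r'}(w|\partial r\cap\partial r'|)^2\le9L^2\gamma^2d$. So each row has at most $D=9L^2\gamma^2d/\beta^2$ twins. By \eqref{eq:par}, $\rho D\le18c/\delta^{12}$.

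Mark each row independently with probability $\rho$, and let $\xi_r$ be the indicator. Let $\chi_r=0$ if $r$ has a marked twin of smaller index, and $\chi_r=1$ otherwise. The set $S=\{r:\xi_r\chi_r=1\}$ contains no twins.

Fix a column $j$. By (F2), it is likely that $|S_j|=O(\rho d+\ell)\le\delta^2m$. Next,
\[
\sum_rP_{rj}(1-\chi_r)\le\sum_{r'}\xi_{r'}\sum_{r\text{ twin of }r'}P_{rj}.
\]
The right side has mean at most $\rho D$, and its terms are independent and at most $wD$. So it is likely to be $O(\rho D+wD\ell)=O(\rho D)\le\delta/2$. Since $\chi_r$ depends only on earlier marks, $\sum_rP_{rj}\chi_r(\xi_r-\rho)$ is a martingale sum. Its increments are at most $w$ and its variance is at most $\rho w$. By (F3), it is likely to be $O(\sqrt c\,\rho)\le\delta\rho/2$ in absolute value. These bounds give (a) for $j$.

Fix a row $i$. Consider the matrix $(\sqrt{P_{ij}}A_{rj})_{j,r}$ over all rows $r$ that are light for $i$. By \eqref{eq:local}, its squared norm is at most $9L^2\gamma^2/w\le9L^2\gamma^2d$. Its columns have squared norm below $\alpha$. Apply (F2) to the sum of the outer products of the marked columns. It is likely that $\|B\|^2=O(\rho L^2\gamma^2d+\alpha\ell)=O(\delta^2/\ell)$.

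Twins are at distance $2$, so the event at each vertex depends only on marks within distance $3$. Now apply (F4).
\end{proof}

\subsection{Interpolation}

Fix $S$ as above, and draw $x_r\sim\mathcal N(0,I_m/m)$ independently for $r\in S$. Let $X_j$ have rows $x_r^\top$ for $r\in S_j$. By (F1), for each $j$ it is likely that
\begin{equation}\label{eq:gram}
\|X_jX_j^\top-I\|=O(\delta).
\end{equation}
We first treat the light rows.

\begin{lem}[Light rows]\label{lem:light}
Fix a row $i$ and write $p_j=P_{ij}$. Let $Y_j$ consist of the rows of $X_j$ that are light for $i$, and let $f_j=Y_j^+\one$ (with $f_j=0$ if there are none). It is likely that $\|\sum_jp_jf_jf_j^\top\|=O(\delta^2)$.
\end{lem}

\begin{proof}
Let $b_j=(Y_jY_j^\top)^{-1}\one$, so that $f_j=Y_j^\top b_j$. Split the $m$ coordinates into $K=10^4$ groups of size at most $2m/K$. It is likely that, for all $j\in\partial i$,
\begin{enumerate}
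\item[(i)] $Y_jY_j^\top\succeq I/2$;
\item[(ii)] $\|Y_ja\|\le1/16$ for every unit vector $a$ supported on one group;
\item[(iii)] $\|b_j\|_\infty=O(\sqrt\ell)$.
\end{enumerate}
Property (i) follows from \eqref{eq:gram}. For (ii), (F1) gives the bound $\delta+\sqrt{2/K}+\sqrt{2u/m}$. For (iii), delete a row $r$ from $Y_j$. Let $f'$ and $b'$ be the resulting vectors, with $b'$ padded by a zero in position $r$. Then $Y_jY_j^\top(b_j-b')=(1-\ip{x_r}{f'})e_r$, so (i) gives $|b_j(r)|\le2|1-\ip{x_r}{f'}|$. The vector $f'$ is independent of $x_r$, so it is likely that $|\ip{x_r}{f'}|=O(\|f'\|\sqrt{\ell/m})$. Under (i) we have $\|f'\|^2\le\|f_j\|^2\le2\delta^2m$, which proves (iii).

Let $B_0$ have rows $\sqrt{p_j}\,b_j^\top$, padded with zeros so that its columns are indexed by all light rows of $S$. By (i), $\|B_0\|_F\le2\delta\sqrt m$. By (iii), its entries are at most $O(\sqrt\ell)$ times those of the nonnegative matrix $B$ in Lemma~\ref{lem:rows}(b), in absolute value. Hence $\|B_0\|=O(\delta)$.

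Now fix a unit vector $a$ supported on one group. Define
\[
\zeta=(\ip{x_r}{a})_{r\text{ light}},\qquad\zeta_j=Y_ja,\qquad G_j=Y_j(I-aa^\top)Y_j^\top,\qquad\tilde b_j=G_j^{-1}\one .
\]
The inverses exist almost surely. Let $B_1$ have the padded rows $\sqrt{p_j}\,\tilde b_j^\top$. It depends only on the components of the $x_r$ orthogonal to $a$, so it is independent of $\zeta$. By (F1) with $u=m/8$, with probability at least $1-e^{-m/8}$,
\begin{equation}\label{eq:dec}
\|B_1\zeta\|\le\|B_1\|_F/\sqrt m+\|B_1\| .
\end{equation}
Choose a $1/2$-net of the unit sphere of each group, with at most $K5^{2m/K}$ points in total. It is likely that \eqref{eq:dec} holds at all of these points.

Assume these events, and let $a$ be a net point. Put $t_j=\ip{f_j}{a}=\ip{\zeta_j}{b_j}$ and $F^2=\sum_jp_jt_j^2$. From $(G_j+\zeta_j\zeta_j^\top)b_j=\one$ we get
\[
\tilde b_j=b_j+t_jG_j^{-1}\zeta_j,\qquad\ip{\zeta_j}{\tilde b_j}=t_j\,(1+\zeta_j^\top G_j^{-1}\zeta_j).
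\]
The second identity gives $F\le\|B_1\zeta\|$. By (i) and (ii), $G_j\succeq I/3$ and $\|G_j^{-1}\zeta_j\|\le1/4$. So the first identity gives $\|B_1-B_0\|_F\le F/4$. Substituting in \eqref{eq:dec},
\[
F\le\|B_0\|_F/\sqrt m+\|B_0\|+F/2,
\]
and therefore $F=O(\delta)$. Passing from the nets to the spheres costs a factor $2$. Passing from single groups to all unit vectors costs a factor $\sqrt K$.
\end{proof}

Let $h_j=X_j^+\one$, and let $\Pi_j$ project onto the row space of $X_j$. The heavy rows are not negligible in $h_jh_j^\top$ or in $\Pi_j$, but their two contributions cancel.

\begin{lem}[Local isotropy]\label{lem:iso}
The vectors $x_r$ can be chosen so that \eqref{eq:gram} holds for all $j$ and, for all $i$,
\[
\Big\|\sum_jP_{ij}(h_jh_j^\top-\Pi_j)\Big\|=O(\delta).
\]
\end{lem}

\begin{proof}
By (F4), it is enough to show that the bound is likely for a fixed $i$. Keep the notation of Lemma~\ref{lem:light}. We may assume its conclusion, and \eqref{eq:gram} for $j\in\partial i$. Let $\mathcal H$ be the set of rows of $S$ that are heavy for $i$. Let $Z_j$ consist of the heavy rows of $X_j$, and let $n_j$ be their number.

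\emph{Heavy rows rarely meet.} Under the probability measure $p$, the sets $\partial r$ for $r\in\mathcal H$ have mass at least $\alpha$. Their pairwise intersections have mass below $\beta$, because $S$ contains no twins. A union of $\lceil2/\alpha\rceil\le3/\alpha$ of them would have mass at least $2-\frac92\delta^2>1$. So $|\mathcal H|\le3/\alpha$, and
\begin{equation}\label{eq:heavy}
\sum_jp_jn_j(n_j-1)\le|\mathcal H|^2\beta\le9\delta^2,\qquad\sum_jp_jn_j\le2 .
\end{equation}

\emph{The projections.} By \eqref{eq:gram}, $\Pi_j$ is within $O(\delta)$ of $Y_j^\top Y_j+Z_j^\top Z_j$. Also $\sum_jp_jY_j^\top Y_j=\sum_{r\text{ light}}c_rx_rx_r^\top$, where $0\le c_r<\alpha$ and $\sum_rc_r\le\delta^2m$. By (F1) applied to $\mathrm{diag}(\sqrt{c_r})$, this sum is likely to have norm $O(\delta^2)$. Thus
\begin{equation}\label{eq:proj}
\Big\|\sum_jp_j(\Pi_j-Z_j^\top Z_j)\Big\|=O(\delta).
\end{equation}

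\emph{The interpolants.} Condition on the light vectors. We have $\sum_jp_j\|Z_jf_j\|^2=\sum_{r\in\mathcal H}x_r^\top F_rx_r$, where $F_r=\sum_{j\in\partial r}p_jf_jf_j^\top$. Here $\|F_r\|=O(\delta^2)$ and $\sum_r\mathrm{tr}F_r=\sum_jp_jn_j\|f_j\|^2\le4\delta^2m$. Apply (F1) to the block diagonal matrix with blocks $F_r^{1/2}$ and the concatenation of the heavy vectors. It is likely that $\sum_jp_j\|Z_jf_j\|^2=O(\delta^2)$.

The vector $h_j-f_j$ lies in the row space of $X_j$. It is sent to $0$ by $Y_j$ and to $\one-Z_jf_j$ by $Z_j$. Since $\|X_j^+-X_j^\top\|=O(\delta)$, it follows that
\[
h_j=f_j+Z_j^\top\one+e_j,\qquad\|e_j\|=O(\delta\sqrt{n_j}+\|Z_jf_j\|).
\]
So $\sum_jp_j\|e_j\|^2=O(\delta^2)$. Together with Lemma~\ref{lem:light}, this shows that the matrix with rows $\sqrt{p_j}h_j^\top$ is within $O(\delta)$, in spectral norm, of the matrix with rows $\sqrt{p_j}\one^\top Z_j$. The latter has norm $O(1)$ by \eqref{eq:heavy}. Hence $\sum_jp_jh_jh_j^\top$ is within $O(\delta)$ of $\sum_jp_jZ_j^\top\one\one^\top Z_j$. Finally,
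\[
\Big\|\sum_jp_jZ_j^\top(\one\one^\top-I)Z_j\Big\|\le2\sum_jp_jn_j(n_j-1)=O(\delta^2).
\]
Comparing with \eqref{eq:proj} finishes the proof.
\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $S$ and the $x_r$ from Lemmas~\ref{lem:rows} and~\ref{lem:iso}, and let $\theta=\epsilon/4$. Draw independent uniform $y_j,z_j\in\{\pm1\}$ and $g_j,g'_i\in\{\pm1\}^m$. Define
\[
q_j=(I-\Pi_j)g_j+y_jh_j,\qquad
v_j^\pm=\big(\sqrt{1-\theta^2}\,z_j\pm\theta y_j,\ q_j\big),\qquad
u_i^\pm=\begin{cases}\rho^{-1/2}(1,\mp\theta x_i)&i\in S,\\(0,g_i')&i\notin S,\end{cases}
\]
and let $(M_\pm)_{ij}=\ip{u_i^\pm}{v_j^\pm}/n$. The two matrices agree on the rows outside $S$. For $i\in S$,
\begin{equation}\label{eq:diff}
(M_+-M_-)_{ij}=\frac{2\theta}{n\sqrt\rho}\big(y_j-\ip{x_i}{q_j}\big).
\end{equation}
Since $X_jq_j=y_j\one$, this vanishes on the support of $W$.

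\emph{Weighted covariances.} We omit the superscripts $\pm$. We have $\|v_j\|^2\le2+m+2\delta^2m\le1.5k$. For each row $i$, with $\bar h=\sum_jP_{ij}h_j$,
\[
\E\sum_jP_{ij}v_jv_j^\top=\begin{pmatrix}1&\pm\theta\bar h^\top\\ \pm\theta\bar h&I+\sum_jP_{ij}(h_jh_j^\top-\Pi_j)\end{pmatrix}.
\]
By Lemma~\ref{lem:iso}, $\bar h\bar h^\top\preceq\sum_jP_{ij}h_jh_j^\top\preceq(1+O(\delta))I$. So the expectation is within $\theta+O(\delta)$ of $I$. By (F2), the deviation from it is likely to be $O(\sqrt{kw\ell})\le\delta$.

For each column $j$, \eqref{eq:par} and \eqref{eq:gram} give
\begin{equation}\label{eq:xsmall}
\rho^{-1}\sum_{i\in S}P_{ij}x_ix_i^\top\preceq\frac{2w}{\rho}I\preceq\delta^2I .
\end{equation}
With Lemma~\ref{lem:rows}(a) and Cauchy--Schwarz, this shows that $\sum_{i\in S}P_{ij}u_iu_i^\top$ is within $O(\delta)$ of $\mathrm{diag}(1,0)$. The other rows have total weight $1-O(\rho)$. By (F2), their contribution is likely to be within $O(\delta)$ of $\mathrm{diag}(0,I_m)$.

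By (F4), we can fix the random signs so that, for $M_+$ and $M_-$ and for all $i,j$,
\begin{equation}\label{eq:cov}
\Big\|\sum_{j'}P_{ij'}v_{j'}v_{j'}^\top-I\Big\|\le\frac\epsilon3,\qquad
\Big\|\sum_{i'}P_{i'j}u_{i'}u_{i'}^\top-I\Big\|\le\frac\epsilon3 .
\end{equation}

\emph{The assumptions.} Averaging \eqref{eq:cov} shows that $G_u=\frac1n\sum_iu_iu_i^\top$ and $G_v=\frac1n\sum_jv_jv_j^\top$ are within $\epsilon/3$ of $I$. So $M_\pm$ has rank $k$, with nonzero singular values within $\epsilon/3$ of $1$. Its column and row spaces have orthonormal bases with rows $u_i^\top G_u^{-1/2}/\sqrt n$ and $v_j^\top G_v^{-1/2}/\sqrt n$. Since $\mu\ge2$, we have $\|u_i\|^2,\|v_j\|^2\le0.75\mu k$, and (A1) follows. By \eqref{eq:cov}, (A3) holds with bounds $\frac{1-\epsilon/3}{1+\epsilon/3}\ge1-\epsilon$ and $\frac{1+\epsilon/3}{1-\epsilon/3}\le1+\epsilon$.

\emph{The distance.} Summing Lemma~\ref{lem:rows}(a) over $j$ gives $|S|\ge(1-\delta)\rho n$. So the first term of \eqref{eq:diff} is a rank-one matrix of norm at least $2\theta\sqrt{1-\delta}$. Averaging \eqref{eq:xsmall} gives $\sum_{i\in S}x_ix_i^\top\preceq\delta^2\rho nI$, and we have $\sum_jq_jq_j^\top\preceq2nI$. So the second term has norm $O(\theta\delta)$. Therefore $\|M_+-M_-\|\ge2\theta(1-O(\delta))\ge\epsilon/3$.
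\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
Let $c$ be as in Theorem~\ref{thm:lower}.

(a) Suppose $d\le c\mu k^2/L^2$, and set $\mu'=\max\{2,L^2d/(ck^2)\}\le\mu$. The second hypothesis of the theorem holds for $\mu'$, because $\gamma^2\ell^8\le1/k$. Since $\|W\|_\infty\le Ln/d$, the first holds if $L\mu'k\ell\le cd$. When $\mu'=2$, this follows from $d\ge1/(2\gamma^2)\ge k\ell^8/2$, as $k$ and hence $d$ are large. Otherwise it follows from $k\ge C\ell$. The theorem then contradicts identification.

(b) The first hypothesis holds, and $d\le c\mu k^2$. So identification forces $L^2\gamma^2d\,\ell^8>c\mu k$. It remains to note that $\gamma^2d=O(1)$.
\end{proof}

\section{Proofs for two-level weights}

In this section the constants may depend on $\lo,\hi$, and $m=n/t$ is the number of blocks on each side.

\subsection{The weights}

Let $H$ be the biadjacency matrix of an $m$-fold covering of $K_{t,t}$ from (F6). The neighborhoods of the $m$ rows in one fiber partition the columns. Call them $C_1,\dots,C_m$. Define $R_1,\dots,R_m$ in the same way from one fiber of columns. Let $Q$ be an $(m/3)$-fold covering of $K_{3,3}$ from (F6), and identify its left vertices with the row blocks.

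We match the right vertices $b$ of $Q$ with the column blocks so that $H$ has no edge in $R_a\times C_b$ when $a\sim b$. Each block is joined by $H$ to at most $t^2$ blocks. So each $b$ excludes at most $3t^2\le m/2$ column blocks, and each column block is excluded by at most $3t^2$ vertices $b$. The matching exists by Hall's theorem. With $\theta=1/\sqrt t$, set
\[
W_{ij}=\begin{cases}(1-\theta)m&H_{ij}=1,\\ \theta m/3&(i,j)\in R_a\times C_b\text{ for some }a\sim b,\\0&\text{otherwise.}\end{cases}
\]
This matrix is $(4t,3\sqrt t)$-regular. Moreover $P=(1-\theta)H/t+\theta P'$ with $P'$ doubly stochastic, so $\|P-J\|\le2/\sqrt t+\theta=3/\sqrt t$.

Each row of $W$ is a convex combination of rows of $mH$, and likewise for columns. So (A3) for the binary weights $mH$ implies (A3) for $W$. The assumption is not vacuous, even for $t=k$. To see this, take any $t\times k$ matrix with orthonormal columns, repeat its rows along the fibers, and divide by $\sqrt m$. This gives $U$ and $V$ with $\lo=\hi=1$.

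Write $U_a=\sqrt m\,U_{R_a}$ and $V_b=\sqrt m\,V_{C_b}$ for the rescaled $t\times k$ blocks of the singular vectors of $M^*$.

\begin{lem}[Blocks]\label{lem:blocks}
Under (A3), all eigenvalues of $U_a^\top U_a$ and $V_b^\top V_b$ lie in $[\lo/2,2\hi]$.
\end{lem}

\begin{proof}
At the row whose neighborhood in $H$ is $C_b$, the matrix in (A3) equals $(1-\theta)V_b^\top V_b+\frac\theta3\sum_{b'}V_{b'}^\top V_{b'}$, with a sum over three blocks. The upper bound in (A3) gives $V_b^\top V_b\preceq2\hi I$ for every $b$. The lower bound then gives $V_b^\top V_b\succeq(\lo-2\theta\hi)I\succeq\lo I/2$. The same argument applies to $U$.
\end{proof}

Let $B_{ab}=U_a\Sigma V_b^\top$. Since $W$ is constant on each light rectangle, for $a\sim b$ we have
\[
\|\hat B_{ab}-B_{ab}\|=m\|N_{R_a,C_b}\|\le\eta:=3\sqrt t\,\|W\odot N\|_2 .
\]

\subsection{The subspaces}

\begin{lem}[Alignment]\label{lem:align}
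If $\eta\le c\sigma$ for a small constant $c$, then $\|(I-\hat U\hat U^\top)M^*\|$ and $\|M^*(I-\hat V\hat V^\top)\|$ are $O(\eta)$.
\end{lem}

\begin{proof}
Let $U_{[b]}$ be the stack of the $U_a$ with $a\sim b$, and let $\Pi_b$ project onto its column space. Define $\mathcal Dz=((I-\Pi_b)z_{[b]})_b$, and define $\hat{\mathcal D}$ in the same way from $\hat\Pi_b$.

Given $z\in\R^n$ with blocks $z_a$, write $\Pi_bz_{[b]}=U_{[b]}s_b$ and $s'_a=U_a^+z_a$. Then
\[
\|\mathcal Dz\|^2=\sum_{a\sim b}\|z_a-U_as_b\|^2=\sum_{a\sim b}\Big(\|z_a-U_as'_a\|^2+\|U_a(s'_a-s_b)\|^2\Big).
\]
The Laplacian of $Q$ has spectral gap at least $3-2\sqrt2$. With $\bar s$ the mean of all the $s'_a$ and $s_b$, this gives $\sum_a\|s'_a-\bar s\|^2=O(\sum_{a\sim b}\|s'_a-s_b\|^2)$. By Lemma~\ref{lem:blocks}, $\sum_a\|z_a-U_a\bar s\|^2=O(\|\mathcal Dz\|^2)$. The vector $(U_a\bar s)_a$ lies in the column space of $U$. So all but $k$ of the singular values of $\mathcal D$ are $\Omega(1)$.

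The stack that defines $\hat\Pi_b$ is within $\sqrt3\eta$ of the rank-$k$ matrix $U_{[b]}\Sigma V_b^\top$. Hence $\|(I-\hat\Pi_b)U_{[b]}\Sigma V_b^\top\|\le2\sqrt3\eta$. By Lemma~\ref{lem:blocks},
\[
\|(I-\hat\Pi_b)U_{[b]}\Sigma\|=O(\eta),\qquad\|\hat\Pi_b-\Pi_b\|=\|(I-\hat\Pi_b)\Pi_b\|=O(\eta/\sigma).
\]
The first bound gives $\|\hat{\mathcal D}U\Sigma\|^2\le\sum_bO(\eta^2/m)=O(\eta^2)$. The second gives $\|\hat{\mathcal D}-\mathcal D\|=O(c)$, so all but $k$ of the singular values of $\hat{\mathcal D}$ are $\Omega(1)$. By the choice of $\hat U$, we have $\|(I-\hat U\hat U^\top)z\|=O(\|\hat{\mathcal D}z\|)$ for all $z$. This proves the claim for $\hat U$. The proof for $\hat V$ is the same.
\end{proof}

\subsection{Final result}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Assume first that $\eta\le c\sigma$. Fix an edge $(a,b)$ and drop it from the notation. We have $\|B-\bar B\|\le2\eta$ and $\|\bar B^+\|=O(1/\sigma)$. Writing $B=\bar B+(B-\bar B)$ gives
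\[
\|B\bar B^+\|=O(1),\qquad\|\bar B^+B\|=O(1),\qquad\|B\bar B^+B-B\|=O(\eta).
\]
Multiplying by $U_a^+$ on the left and by $(V_b^+)^\top$ on the right, as needed, we get
\[
\|\Sigma V_b^\top\bar B^+\|=O(1),\qquad\|\bar B^+U_a\Sigma\|=O(1),\qquad\|\Sigma V_b^\top\bar B^+U_a\Sigma-\Sigma\|=O(\eta).
\]
The matrix $V^\top KU$ is the average of $V_b^\top\bar B_{ab}^+U_a$ over the $3m$ edges. Each of the $m$ blocks of $KU\Sigma$ and of $\Sigma V^\top K$ has norm $O(m^{-1/2})$. Also $Q$ is a union of three matchings. Therefore
\[
\|M^*KM^*-M^*\|=O(\eta),\qquad\|KM^*\|,\|M^*K\|=O(1),\qquad\|K\|=O(1/\sigma).
\]

Let $Z=\hat U^\top M^*\hat V$ and $M'=\hat UZ\hat V^\top$. Lemma~\ref{lem:align} gives $\|M'-M^*\|=O(\eta)$. So $\sigma_{\min}(Z)\ge\sigma/2$, and the last display gives $\|M'KM'-M'\|=O(\eta)$. With $G=\hat V^\top K\hat U$, this says that $ZGZ=Z+F$ for some $F$ of norm $O(\eta)$. Hence $G$ is invertible, and
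\[
G^{-1}-Z=-Z(Z+F)^{-1}F
\]
has norm $O(\eta)$. Thus $\|\hat UG^{-1}\hat V^\top-M^*\|=O(\eta)$. This estimate has norm at most $2\|M^*\|$, while $\|\hat B_{ab}\|\ge\lo\|M^*\|/4$. So the algorithm outputs it.

If $\eta>c\sigma$, the last step of the algorithm ensures that the error is $O(\|M^*\|+\eta)=O(\kappa\eta)$.
\end{proof}

\section{Proofs for random matchings}

In this section the constants are absolute, $d\ge3$, and $\ip{\cdot}{\cdot}$ also denotes the entrywise inner product of matrices. Functions of matrices are applied entrywise. By (F5), every fixed matrix $g$ satisfies
\begin{equation}\label{eq:mgf}
\E\,e^{d\ip Pg}\le\exp\big(\tfrac d2\ip J{e^{2g}-1}\big).
\end{equation}
Take $g=f-f^2$, and use $e^{z-z^2/2}\le1+z+z^2/2$ with $z=2f$. By Markov's inequality, for fixed $f$ and with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:self}
\ip{P-J}f\le\ip{P+J}{f^2}+u/d .
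\end{equation}

\subsection{Mixing}

For vectors $x_i,v_j\in\R^k$ and sets $S$ of rows and $T$ of columns, define
\[
\Phi(S,T)=\sum_{i\in S,\,j\in T}(P+J)_{ij}\Big(\ip{x_i}{v_j}^2+\frac{\|x_i\|^2\|v_j\|^2}k\Big).
\]

\begin{lem}[Rectangles]\label{lem:rect}
With probability at least $1-n^{-3}$, the following holds for all $s\le n$, all $S,T$ of size at most $s$, all $x_i,v_j\in\R^k$, and all $a_i,b_j$ in the unit ball of $\R^k$:
\[
\Big|\sum_{i\in S,\,j\in T}(P-J)_{ij}\ip{x_i}{v_j}\ip{a_i}{b_j}\Big|=O\left(\sqrt{\frac{s(k+\log d)}d\,\Phi(S,T)}\right).
\]
\end{lem}

\begin{proof}
Padding with zero vectors, we may assume $|S|=|T|=s$.

\emph{Small sets: $s\le n/d^2$.} Apply \eqref{eq:mgf} with $g=\frac14\log(n/s)$ on $S\times T$ and $g=0$ elsewhere. The right side is at most $e^{s/2}$. So $\sum_{S\times T}P_{ij}\le Cs/d$, except with probability $e^{s/2}(s/n)^{Cs/4}$. For large $C$, a union bound over the $(en/s)^{2s}$ pairs of sets leaves failure probability at most $(s/n)^{4s}\le n^{-4}$. Since also $\sum_{S\times T}J_{ij}\le s/d$, the claim follows by Cauchy--Schwarz.

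\emph{Large sets: $s>n/d^2$.} The claim is trivial if all $x_i$ or all $v_j$ vanish. By homogeneity, assume $\sum_S\|x_i\|^2=\sum_T\|v_j\|^2=sd^2$. Then $sd^2/k\le\Phi\le4s^2d^4$, where the lower bound comes from $J$. Let $\alpha_i=\lfloor\|x_i\|\rfloor+1$ and $\beta_j=\lfloor\|v_j\|\rfloor+1$. Each of these two integer vectors has sum at most $2sd$, so it takes at most $(2ed)^s$ values. Moreover,
\begin{equation}\label{eq:ab}
\sum_{S\times T}(P+J)_{ij}\alpha_i^2\beta_j^2\le4k\Phi+24sd^2\le28k\Phi .
\end{equation}

Round every coordinate of $x_i/\alpha_i$, $v_j/\beta_j$, $a_i$ and $b_j$ to an adjacent multiple of $1/\sqrt k$, independently and without bias. The rounded vectors $\tilde x_i,\tilde v_j,\tilde a_i,\tilde b_j$ have norm at most $2$, so each takes $e^{O(k)}$ values. Each rounding error has covariance at most $I/(4k)$. Let $\tilde f_{ij}=\alpha_i\beta_j\ip{\tilde x_i}{\tilde v_j}\ip{\tilde a_i}{\tilde b_j}$ on $S\times T$, and $\tilde f_{ij}=0$ elsewhere. Averaging over the rounding gives, on $S\times T$,
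\[
\E\tilde f_{ij}=\ip{x_i}{v_j}\ip{a_i}{b_j},\qquad\E\tilde f_{ij}^2\le16\big(\ip{x_i}{v_j}^2+\alpha_i^2\beta_j^2/k\big).
\]
By \eqref{eq:ab}, $\E\ip{P+J}{\tilde f^2}=O(\Phi)$.

There are at most $(ed^2)^{2s}$ pairs $S,T$. So $\tilde f$ ranges over a family of $e^{O(s(k+\log d))}$ matrices that does not depend on $P$. Let $u=Cs(k+\log d)$. Apply \eqref{eq:self} to $f=\pm\tau\tilde f$ with $\tau=\sqrt{u/(d\phi)}$, for every $\tilde f$ in the family and every power of two $\phi\in[sd^2/k,8s^2d^4]$. For large $C$ the total failure probability is at most $e^{-u/2}\le n^{-4}$, because $n\le sd^2$. On this event, choose $\phi\in[\Phi,2\Phi)$ and average over the rounding. The sum in the lemma is then at most $O(\tau\Phi)+u/(d\tau)=O(\sqrt{u\Phi/d})$ in absolute value.

A union bound over $s$ completes the proof.
\end{proof}

\begin{lem}[Cross term]\label{lem:cross}
Suppose the conclusion of Lemma~\ref{lem:rect} holds for $P$ and $P^\top$. Let $u_i,v_j\in\R^k$ have squared norm at most $\mu k$. Suppose $\sum_jP_{ij}v_jv_j^\top\preceq\hi I$ for all $i$, and $\sum_iP_{ij}u_iu_i^\top\preceq\hi I$ for all $j$. Then for all $x_i,y_j\in\R^k$,
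\[
\Big|\sum_{i,j}(P-J)_{ij}\ip{x_i}{v_j}\ip{u_i}{y_j}\Big|=O\left(\sqrt{\frac{\hi\mu k(k+\log d)}d}\right)\|x\|\|y\|,
\]
where $\|x\|^2=\sum_i\|x_i\|^2$ and $\|y\|^2=\sum_j\|y_j\|^2$.
\end{lem}

\begin{proof}
Sort the rows by decreasing $\|x_i\|$ and the columns by decreasing $\|y_j\|$. For $l\ge0$, let $S_l$ and $T_l$ be the rows and columns in positions $[2^l,2^{l+1})$. The rectangles $S_{\le l}\times T_l$ and $S_l\times T_{<l}$ partition all pairs. By symmetry it is enough to treat the first kind.

Let $\tau_l=\max_{j\in T_l}\|y_j\|$. Comparing $T_l$ with $T_{l-1}$ gives $\sum_l2^l\tau_l^2\le3\|y\|^2$. When $\tau_l>0$, apply Lemma~\ref{lem:rect} with $a_i=u_i/\sqrt{\mu k}$ and $b_j=y_j/\tau_l$. The total contribution is
\[
O\left(\sqrt{\frac{\mu k(k+\log d)}d}\right)\sum_l2^{l/2}\tau_l\sqrt{\Phi(S_{\le l},T_l)} .
\]
Averaging the hypothesis on the $v_j$ shows that it also holds for $J$. The rectangles are disjoint, so $\sum_l\Phi(S_{\le l},T_l)\le\Phi([n],[n])\le4\hi\|x\|^2$. Now apply Cauchy--Schwarz.
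\end{proof}

\subsection{Final result}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
With probability at least $1-1/n$, Lemma~\ref{lem:rect} holds for $P$ and $P^\top$, both in dimension $k$ and in dimension $1$. In dimension $1$, Lemma~\ref{lem:cross} with $u_i=v_j=1$ gives the bound on $\gamma$.

Let $\tilde V$ hold the right singular vectors of $\tilde M$, and let $\Delta=\tilde M-M^*$. Split $\Delta=A+B$, where
\[
A=(I-UU^\top)\Delta=(I-UU^\top)\tilde M,\qquad B=UU^\top\Delta .
\]
Then $\ip AB=0$. With $u_i=\sqrt n\,U^i$ and $v_j=\sqrt n\,\tilde V^j$, we can write $A_{ij}=\ip{x_i}{v_j}$ and $B_{ij}=\ip{u_i}{y_j}$, where $\|A\|_F^2=n\|x\|^2$ and $\|B\|_F^2=n\|y\|^2$. Assumption (A3) for $\tilde V$ and $U$ gives $\|A\|_W^2\ge\lo\|A\|_F^2$ and $\|B\|_W^2\ge\lo\|B\|_F^2$. By Lemma~\ref{lem:cross} and the bound on $d$,
\[
|\ip{W\odot A}B|=|\ip{(W-E)\odot A}B|\le\tfrac12\lo\,\|A\|_F\|B\|_F .
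\]
Hence $\|\Delta\|_W^2\ge\frac12\lo\|\Delta\|_F^2$.

On the other hand, $\|\Delta-N\|_W\le\|N\|_W$ and $\Delta$ has rank at most $2k$. So
\[
\|\Delta\|_W^2\le2\ip{W\odot N}\Delta\le2\sqrt{2k}\,\|W\odot N\|_2\|\Delta\|_F .
\]
The two bounds together prove the theorem, since $4\sqrt2<6$.
\end{proof}

\end{document}
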